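# A Soft Sign Is Worth $d^{1/3}$: A Tight Worst-Case Separation from Hard Switching on Separable Convex Problems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

`SoftSignum` replaces the sign in sign-based optimization by a hyperbolic tangent. It was proposed as an alternative to a hard switch from `Signum` to `SGD`, but its convergence guarantee is one that `SGD` also meets. We determine how much a soft transition can gain in worst-case error. Our setting is separable convex optimization in dimension $d$, with independent Gaussian noise of coordinate-dependent size and partial derivatives bounded by the noise levels. Step sizes and momentum weights are nonnegative and fixed in advance, but otherwise arbitrary.

We construct a problem class on which `SoftSignum` with constant temperature, no momentum and averaged iterates needs $\Omega(d^{1/3})$ times fewer gradients than every combination of sign steps and `SGD` steps. The exponent is tight: with $O(d^{1/3})$ times more gradients, such a combination matches every predetermined temperature schedule up to a constant factor in error. Both results come from a formula for the risk in terms of an effective learning rate. The lower bound also applies to the published quantile schedule of `SoftSignum`, with fixed momentum, no weight decay and a long enough horizon. That algorithm can therefore itself be improved by a factor of order $d^{1/3}$.

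## 1 Introduction

We consider the problem

$$\min_{\theta\in\mathbb R^d} f(\theta), \tag{1}$$

where the optimizer observes stochastic gradients $g_t$ and keeps a momentum average $m_t$ of them. Many optimizers differ only in the scalar map that they apply to each coordinate of $m_t$. The identity gives `SGD`, and the sign gives `Signum` (Bernstein et al., 2018). Each is preferable on some problems, which suggests starting with one and switching to the other (Keskar & Socher, 2017; Chen & Wang, 2026).

Feoktistov et al. (2026) object that a switch treats all parameters alike. Their optimizer, `SoftSignum`, steps along $\tanh(\tau m_t)$, so that large coordinates receive a sign step while small ones receive a linear step. They report empirical gains and prove a non-convex convergence rate. Two questions remain open.

1) **Advantage over a Hard Switch.** Their theorem bounds $\tau^{-2}\sum_i\ln\cosh(\tau\,\partial_i f)$. Since $\ln\cosh y\le y^2/2$, this is at most $\frac12\|\nabla f\|_2^2$, so `SGD` attains the same rate. The theorem does not tell us whether a well-tuned sequence of sign and `SGD` steps can do everything that a soft step does.

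2) **Room for Improvement.** Their theorem fixes the temperature $\tau$, whereas their algorithm follows a long sign phase with a quantile schedule. It does not say how much this schedule, or any other, can gain.

We answer both questions for separable convex objectives with heterogeneous Gaussian noise (Assumptions 3.1 and 3.2). Except in Sections 4.2 and 4.3, we compare methods whose maps and nonnegative weights are fixed before the run. The main difficulty is a lower bound that holds for all schedules, because later steps might repair the damage done by earlier ones. We show that, when the slope is small, every step correlates positively with one fixed function of the noise. This rules out such repairs.

Our contributions are the following.

1) **Risk Formula.** We assign an effective learning rate to each method. It gives a lower bound on the worst-case error, and a constant-step method attains this bound up to an absolute constant (Theorem 3.3).

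2) **Tight Separation.** `SoftSignum` can save a factor $\Omega(d^{1/3})$ in gradients over all hard methods (Theorem 3.4). No odd, nondecreasing map that is concave on $(0,\infty)$, and no predetermined schedule of such maps, saves more than $O(d^{1/3})$, up to a constant factor in error (Theorem 3.5).

3) **Optimal Temperature.** Suppose the minimizer lies in the intersection of a cube and a ball. Then one constant temperature, chosen from the noise levels, is minimax optimal among all algorithms up to a constant (Theorem 4.1).

4) **Schedules and Adaptive Tuning.** Under the conditions of Theorem 4.2, the lower bound extends to the published quantile schedule and to blends of `SGD` with `Adam` at $\epsilon=0$. On a second example, one soft step achieves what $\Omega(\sqrt d)$ hard steps cannot, even when they are tuned in hindsight (Theorem 4.3).

## 2 Hard and Soft Sign-Based Updates

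### 2.1 Methods

Every method starts at $\theta_1=0$, receives gradients $g_1,\dots,g_T$ and returns a point $\hat\theta$. Scalar maps act coordinate-wise. We write $\Delta_T$ for the probability simplex in $\mathbb R^T$ and $Z$ for a standard normal variable.

**Definition 2.1 (Maps).** A *soft map* is a nonzero, odd, nondecreasing function $\psi:\mathbb R\to\mathbb R$ that is concave on $(0,\infty)$. It is *hard* if $\psi(x)=ax+b\operatorname{sign}(x)$ with $a,b\ge0$.

**Definition 2.2 (Methods).** A *soft method* returns a finite sum

$$\hat\theta=-\sum_l\psi_l\Big(\sum_{t=1}^T w_{l,t}\,g_t\Big), \tag{2}$$

where the soft maps $\psi_l$ and the weights $w_l\in\Delta_T$ are fixed in advance. Its query points may depend on past gradients in any way. It is a *hard method* if every $\psi_l$ is hard.

Step sizes and the normalization of the momentum are absorbed into $\psi_l$. The definition covers the following cases.

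**(i) Hard methods.** These include `SGD`, `Signum`, `Lion` (Chen et al., 2023) and any number of predetermined switches between them. Learning rates, momentum coefficients and batch sizes may follow any predetermined schedule. Momentum resets, fixed averages of the iterates, and decoupled weight decay with shrinkage factors in $[0,1]$ are allowed.

**(ii) Soft methods.** These also include `SoftSignum` with any predetermined temperature schedule, coordinate-wise clipping, and the power maps $|x|^p\operatorname{sign}(x)$ with $0\le p\le1$.

**(iii) Constant-step methods.** For a soft map $\psi$, let $A_{\psi,T}$ be the method

$$\theta_{t+1}=\theta_t-\psi(g_t),\qquad \hat\theta=\frac1T\sum_{t=1}^T\theta_t. \tag{3}$$

With $\psi(x)=\delta\tanh(\tau x)$, this is `SoftSignum` with constant temperature, no momentum and averaged iterates.

### 2.2 Effective Learning Rate

The *gain* of $\psi$ at noise level $v>0$ and the *effective learning rate* of the method (2) are

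$$\Gamma_\psi(v)=\frac{\mathbb E[Z\psi(vZ)]}{v},\qquad \eta(s)=\sum_l\Gamma_{\psi_l}\big(s\|w_l\|_2\big). \tag{4}$$

The number $\eta(s)$ is the total mean response to a small constant gradient in a coordinate with noise level $s$. For a hard method,

$$\eta(s)=a+b/s\qquad\text{for some } a,b\ge0. \tag{5}$$

In contrast, the gain of $\tanh(\tau\,\cdot)$ is of order $\min\{\tau,1/s\}$ by Lemma A.1(b). Switching thus gives each coordinate the *larger* of the `SGD` rate and the sign rate, while a soft sign gives it the *smaller*.

## 3 Risk Formula and Separation

### 3.1 Risk Analysis

Fix noise levels $\sigma\in(0,\infty)^d$ and a bounded set $\Theta\subset\mathbb R^d$ that contains $0$.

**Assumption 3.1 (Stochastic gradients).** A query at $\theta_t$ returns $g_{t,i}=\partial_if(\theta_t)+\sigma_i\xi_{t,i}$, where the $\xi_{t,i}$ are independent standard normal variables.

**Assumption 3.2 (Objective).** We have $f(\theta)=\sum_if_i(\theta_i)$, where each $f_i$ is convex and differentiable with $|f_i'|\le\sigma_i$. The function $f$ has a minimizer in $\Theta$.

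The *risk* $\mathcal R(A)$ of a method $A$ is the supremum of $\mathbb Ef(\hat\theta)-f^*$ over these objectives. A method may be tuned to $\sigma$, $\Theta$ and $T$. With the convention $x/0=\infty$, define

$$Q_T(\eta)=\frac1T\sum_{i}\sigma_i^2\,\eta(\sigma_i)+\sup_{u\in\Theta}\sum_{i}\min\Big\{\sigma_i|u_i|,\ \frac{u_i^2}{\eta(\sigma_i)}\Big\}. \tag{6}$$

**Theorem 3.3 (Risk formula).** *Let Assumptions 3.1 and 3.2 hold, and let $T\ge1$.*

*(a) Every soft method $A$ with $T$ gradients and effective learning rate $\eta$ satisfies $\mathcal R(A)\ge Q_T(\eta)/68$.*

*(b) Every soft map $\psi$ satisfies $\mathcal R(A_{\psi,T})\le7\,Q_T(T\Gamma_\psi)$.*

*(c) In place of Assumption 3.2, let $f$ be any differentiable convex function with a minimizer $u$ and with $|\partial_if|\le T^{-1/6}\sigma_i$ for all $i$. Then $A_{\psi,T}$ satisfies*

$$\mathbb Ef(\hat\theta)-f^*\le11\sum_i\Big(\sigma_i^2\Gamma_\psi(\sigma_i)+\frac{u_i^2}{T\,\Gamma_\psi(\sigma_i)}\Big).$$

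*Proof.* See Appendix B.1. ∎

### 3.2 Separation and Its Converse

For an integer $k\ge1$, let $d=1+k+k^3$ and

$$\Theta_k=\{u:\|u\|_\infty\le1,\ \|u\|_2\le\sqrt k\}.$$

The problem class $\mathcal P_k$ has $\Theta=\Theta_k$ and three blocks of noise levels.

| Block | Size | $\sigma_i$ | $\sum\sigma_i^2$ | $\sum\sigma_i$ | $\sum\min\{\sigma_i,\sigma_i^2\}$ |
|---|---|---|---|---|---|
| $I_1$ | $1$ | $k$ | $k^2$ | $k$ | $k$ |
| $I_2$ | $k$ | $1$ | $k$ | $k$ | $k$ |
| $I_3$ | $k^3$ | $1/k$ | $k$ | $k^2$ | $k$ |

**Theorem 3.4 (Separation).** *Let Assumptions 3.1 and 3.2 hold for the class $\mathcal P_k$.*

*(a) For every $T\ge1$, the method (3) with $\psi(x)=\tanh(x)/\sqrt T$ has risk at most $55k/\sqrt T$.*

*(b) For every $T\ge k$, the class contains a single $4$-smooth function on which every hard method with $T$ gradients satisfies*

$$\mathbb Ef(\hat\theta)-f^*\ge\frac{k^{3/2}}{256\sqrt T}.$$

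*Hence, for every $\varepsilon<k/256$, `SoftSignum` reaches risk $\varepsilon$ with $O(k^2/\varepsilon^2)$ gradients, while every hard method needs $\Omega(k^3/\varepsilon^2)$. The ratio is $\Omega(d^{1/3})$.*

*Proof.* See Appendix B.2. ∎

The function in (b) does not depend on the method. The bound therefore also holds for schedules tuned to this function, and for schedules drawn at random independently of the noise.

**Theorem 3.5 (Converse).** *Let Assumptions 3.1 and 3.2 hold. For every $d$, every $\sigma$ and every soft method $A$ with $T$ gradients, there is a hard method $A'$ with $\lceil2(1+d^{1/3})T\rceil$ gradients such that*

$$\mathcal R(A')\le476\,\mathcal R(A)\qquad\text{for every }\Theta.$$

*Proof.* See Appendix B.3. ∎

### 3.3 Discussion of the Rates

**Origin of the exponent.** In the function of Theorem 3.4(b), only the block $I_2$ has to move. The other coordinates start at their optimal values. By (6), the noise cost of moving $I_2$ is proportional to $\sum\sigma_i^2$ for linear steps and to $\sum\sigma_i$ for sign steps. Both sums are of order $k^2$, the first because of $I_1$ and the second because of $I_3$. A soft sign pays only $\sum\min\{\sigma_i,\sigma_i^2\}=3k$. Making $I_3$ this costly for the sign, but not for the soft sign, takes $k^3$ coordinates.

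**Calibration of the hard method.** The method $A'$ adds a linear step and a sign step at every iteration. The ratio of their step sizes is $\mathbb E\|g\|_1/\mathbb E\|g\|_2^2$ for a pure-noise gradient $g$, whatever $A$ is. This is a population version of the projection rule of Keskar & Socher (2017) and Chen & Wang (2026).

**Non-separable objectives.** For $T\ge k^{3/2}$, the function in Theorem 3.4(b) satisfies $|\partial_if|\le T^{-1/6}\sigma_i$. On all differentiable convex functions with this bound and a minimizer in $\Theta_k$, Theorem 3.3(c) gives `SoftSignum` an error of at most $87k/\sqrt T$. The error ratio $\Omega(d^{1/6})$ therefore holds on this non-separable class as well.

### 3.4 Matrix Extensions

`Muon` (Jordan et al., 2024) replaces the nonzero singular values of the momentum by one. `SoftMuon` instead applies $\phi(\tau\,\cdot)$ to them, where $\phi(x)=x/\sqrt{1+x^2}$.

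**Corollary 3.6 (Matrix separation).** *Place the objectives and the noise of $\mathcal P_k$ on the diagonal of a $d\times d$ matrix. Then Theorem 3.4 holds with `SoftMuon` steps in place of $\tanh$ steps, and exact `Muon` steps in place of sign steps.*

*Proof.* All gradients and momenta are diagonal. On diagonal matrices, the two spectral maps act entry-wise as $\phi$ and $\operatorname{sign}$. The proof of Theorem 3.4(a) uses only that $\tanh$ is a soft map lying between $\min\{1,x\}/\sqrt2$ and $\min\{1,x\}$ for $x\ge0$. The same is true of $\phi$. ∎

## 4 Method Analysis

### 4.1 Optimal Temperature

A set $\Theta$ is *quadratically convex* if $\{(u_i^2)_i:u\in\Theta\}$ is convex. Examples are the $\ell_p$ balls with $p\ge2$ and their intersections. On such sets, `SGD` with a separately tuned step size for each coordinate is minimax optimal (Levy & Duchi, 2019). When $\Theta$ is also symmetric, one map shared by all coordinates suffices.

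**Theorem 4.1 (Minimax optimality).** *Let Assumptions 3.1 and 3.2 hold. Let $\Theta$ be a compact, convex and quadratically convex set with nonempty interior, invariant under permutations and sign changes. Put $\Lambda=\max_{u\in\Theta}\langle\sigma,u\rangle$.*

*(a) Every algorithm that sees only $T$ stochastic gradients has risk at least $\Lambda/(8\sqrt T)$.*

*(b) Some bounded Lipschitz soft map $\psi$ satisfies $\mathcal R(A_{\psi,T})\le31\Lambda/\sqrt T$.*

*(c) If $\Theta=\Theta_k\subset\mathbb R^d$ with any $1\le k\le d$, then (b) holds with $\psi(x)=\tanh(\tau x)/\sqrt T$, where $\tau$ solves*

$$\sum_i\min\{1,\tau\sigma_i\}^2=k.$$

*Proof.* See Appendix C.1. Part (a) is a standard bound, included for completeness. ∎

The rule in (c) is a smoothed quantile: at most $k$ noise levels lie above $1/\tau$.

### 4.2 The Quantile Schedule and Adam

Two natural families lie outside Definition 2.2.

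**Sign phase followed by a fitted schedule.** Let $m_0=0$ and

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t-\delta_t\tanh(\tau_tm_t),$$

with $\beta\in[0,1)$ and predetermined $\delta_1\ge\dots\ge\delta_T\ge0$. For a fixed $n$ with $T/2\le n\le T$, the first $n$ steps are sign steps ($\tau_t=\infty$). The later temperatures are arbitrary positive functions of $g_1,\dots,g_{n+1}$. The output is the last iterate or any fixed average of iterates. This family contains Algorithm 2 of Feoktistov et al. (2026) without weight decay whenever $\alpha_{\rm sign}\ge1/2$. Their default is $\alpha_{\rm sign}=0.9$.

**Adam steps.** An *Adam term* is the coordinate-wise ratio

$$c\,\frac{\sum_tw_tg_t}{(\sum_tp_tg_t^2)^{1/2}},\qquad c\ge0,\quad w,p\in\Delta_T,\quad \max_tp_t\le\tfrac23,\quad\sum_{t:\,w_t>0}\frac{w_t^2}{p_t}\le B^2,$$

with predetermined $c,w,p$. Consider bias-corrected `Adam` (Kingma & Ba, 2015) with $\epsilon=0$, $\beta_2\ge1/2$ and $\beta_1^2<\beta_2<1$. Its first step is a sign step. Its later steps are Adam terms with $B^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$.

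**Theorem 4.2 (Extended lower bound).** *For $T\ge k$, the following methods have risk at least $k^{3/2}/(256M^2\sqrt T)$ on $\mathcal P_k$:*

*(a) a sign phase followed by a fitted schedule, provided $T\ge10^4(1-\beta)^{-4}$, with $M=6/(1-\beta)$;*

*(b) a hard method whose sum (2) also contains Adam terms, with $M=5B$.*

*Proof.* See Appendices C.2 and C.3. ∎

For fixed $\beta$, a long sign phase thus loses the whole factor $d^{1/3}$ on $\mathcal P_k$. A constant temperature used from the first step recovers it. This worst-case statement is compatible with the gains that Feoktistov et al. (2026) observe in experiments.

### 4.3 Tuning in Hindsight

Line searches and data-dependent switching rules choose their parameters during the run. In high dimension, a separation holds against all such rules with nonnegative weights.

**Theorem 4.3 (Hindsight).** *There is an absolute constant $C$ with the following property. For every $T\ge1$ there is a separable, convex, $8$-smooth $f$ in dimension $d\le CT^2$, with $f^*=0$ and $f(0)\le1$, and an oracle as in Assumption 3.1 with one noiseless coordinate, such that:*

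*(a) one step from the origin gives $\mathbb Ef(-\delta\tanh g_1)\le22/\sqrt T$, where $\delta$ is an absolute constant;*

*(b) with probability at least $0.9$, whatever the $T$ query points are, every finite sum*

$$\theta=-\sum_l\big(a_lm_l+b_l\operatorname{sign}m_l\big),\qquad a_l,b_l\ge0,\quad m_l\in\operatorname{conv}\{g_1,\dots,g_T\},$$

*satisfies $f(\theta)\ge3/4$.*

*Proof.* See Appendix C.4. ∎

This theorem concerns one function, whereas Theorem 3.5 concerns worst-case risk, so the two do not conflict. We do not claim that the bound $T=\Omega(\sqrt d)$ is tight.

## 5 Related work

**Sign steps versus linear steps.** Levy & Duchi (2019) characterize when diagonally scaled `SGD` is minimax optimal, and show that unscaled `SGD` can lose a factor $\sqrt d$ in error. Theorem 4.1(a) follows the hyperrectangle argument that they take from Duchi et al. (2013), and part (b) reproduces their optimal scaling with one shared map. Jiang et al. (2025) separate `AdaGrad` from `SGD` on non-convex problems. Tao et al. (2026a,b) give such separations for `signSGD` and `Muon` with constant hyperparameters. Kim et al. (2026) and Wang et al. (2026) compare `signSGD` and `SGD` through scaling laws, including the effect of learning-rate schedules. These works compare the two endpoints. We know of no earlier tight separation between an intermediate map and all combinations of the endpoints.

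**Optimizer switching.** Keskar & Socher (2017) switch from `Adam` to `SGD`, Zeng et al. (2022) blend the two, and Chen & Wang (2026) switch from `Signum` to `SGD`. Feoktistov et al. (2026) argue that such transitions ignore parameter heterogeneity. Theorem 3.4 proves a quantitative form of their argument.

**Tools.** The gain (4) is the classical linearization coefficient of Bussgang (1952). It is known that a sign step acts like a preconditioner $1/\sigma_i$ when noise dominates (e.g., Compagnoni et al., 2025). Testing monotone functions against a majority is familiar from Boolean analysis (Benjamini et al., 1999). We use this idea to obtain non-asymptotic bounds under arbitrary momentum and feedback. The concave envelope in Appendix C.1 is a standard device of interpolation theory (Bergh & Löfström, 1976).

## 6 Conclusion

For predetermined schedules on separable convex problems with Gaussian noise, the largest worst-case saving of soft over hard methods is of order $d^{1/3}$. A constant temperature attains it, and a long sign phase loses it. We have not optimized the constants. The converse is not proved for non-convex objectives, non-Gaussian noise or dense matrix noise. The separation does not cover negative momentum weights or `Adam` with $\epsilon>0$.

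## A Soft Maps under Gaussian Noise

### A.1 Mean Response

**Lemma A.1 (Gain).** *Let $\psi$ be a soft map and $v>0$. Put $\Gamma=\Gamma_\psi(v)$ and $H(x)=\mathbb E\psi(x+vZ)$.*

*(a) $H$ is odd, and $e^{-x^2/(2v^2)}\,\Gamma x\le H(x)\le\Gamma x$ for $x\ge0$.*

*(b) $\frac23\psi(v)\le v\Gamma\le\frac65\psi(v)$. Moreover, $\mathbb E\psi(x+vZ)^2\le7v^2\Gamma^2$ for $|x|\le v$.*

*(c) $\Gamma_\psi(v)$ is positive and nonincreasing in $v$, and $v\Gamma_\psi(v)$ is nondecreasing.*

*Proof.* On $(0,\infty)$, the function $\psi$ is positive and nondecreasing, and $\psi(x)/x$ is nonincreasing by concavity. Since $v\Gamma=\mathbb E[|Z|\psi(v|Z|)]$, this gives (c).

(a) The function $H$ is odd because $\psi$ is odd and $Z$ is symmetric. A Gaussian change of measure gives

$$H(x)=e^{-x^2/(2v^2)}\,\mathbb E[\psi(vZ)\sinh(xZ/v)].$$

The lower bound follows from $|\sinh y|\ge|y|$. The same formula shows that $H'(0)=\Gamma$.

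For the upper bound, write $H'(x)=\int\varphi_v(y-x)\,d\psi(y)$, where $\varphi_v$ is the density of $vZ$. The measure $d\psi$ consists of a possible atom at $0$ and an even density that is nonincreasing in $|y|$. It is therefore a nonnegative mixture of a point mass at $0$ and Lebesgue measures on symmetric intervals. For each of these, the integral is largest at $x=0$. Hence $H'\le\Gamma$.

(b) For $z\ge0$ we have $\psi(v)\min\{1,z\}\le\psi(vz)\le\psi(v)\max\{1,z\}$. The first claim follows from

$$\mathbb E[|Z|\min\{1,|Z|\}]=\mathbb P(|Z|\le1)>\tfrac23,$$

$$\mathbb E[|Z|\max\{1,|Z|\}]=1+\sqrt{2/\pi}-\mathbb P(|Z|\le1)<\tfrac65.$$

For $|x|\le v$, we get

$$\mathbb E\psi(x+vZ)^2\le\psi(v)^2\,\mathbb E[1+(x/v+Z)^2]\le3\psi(v)^2\le7v^2\Gamma^2.\qquad∎$$

### A.2 Correlation with the Total Noise

**Lemma A.2 (Correlation).** *Let $\xi\sim N(0,I_T)$ and $S=\operatorname{sign}(\sum_t\xi_t)$. For every soft map $\psi$, every $w\in\Delta_T$, $s>0$ and $0\le\gamma\le1/(16\sqrt T)$,*

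$$\mathbb E\,\psi\big(s(S\langle w,\xi\rangle-\gamma)\big)\ge\frac{s}{4\sqrt T}\,\Gamma_\psi(s\|w\|_2).$$

*Proof.* Put $v=s\|w\|_2$, $\Gamma=\Gamma_\psi(v)$ and $Z=\langle w,\xi\rangle/\|w\|_2$. The correlation between $Z$ and $\sum_t\xi_t$ is $r=1/(\|w\|_2\sqrt T)\in(0,1]$. Note that $rv=s/\sqrt T$.

Let $q(x)=\mathbb P(|Z|\le x)$, with $q(\infty)=1$. This function is increasing and concave, and $q(0)=0$. Thus

$$\operatorname{sign}(Z)\,\mathbb E[S\mid Z]=q\big(r|Z|/\sqrt{1-r^2}\big)\ge r\,q(|Z|).$$

Both $q(|Z|)$ and $\psi(v|Z|)$ are nondecreasing in $|Z|$, and $q(|Z|)$ is uniform on $[0,1]$. Chebyshev's association inequality gives

$$\mathbb E\psi(vSZ)=\mathbb E[S\psi(vZ)]\ge r\,\mathbb E[q(|Z|)\psi(v|Z|)]\ge\frac r2\,\mathbb E\psi(v|Z|).$$

The variables $|Z|$ and $\psi(v|Z|)/|Z|$ are oppositely ordered. The association inequality under the measure $|Z|\,d\mathbb P/\mathbb E|Z|$ therefore gives

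$$v\Gamma=\mathbb E[|Z|\psi(v|Z|)]\le\sqrt{\pi/2}\;\mathbb E\psi(v|Z|).$$

Together these yield $\mathbb E\psi(vSZ)\ge s\Gamma/\sqrt{2\pi T}$.

It remains to account for the shift. The function $D(y)=\psi(y)-\psi(y-s\gamma)$ is nonnegative, so $D(vSZ)\le D(vZ)+D(-vZ)$. By Lemma A.1(a),

$$\mathbb ED(vSZ)\le2H(s\gamma)\le2s\gamma\Gamma\le\frac{s\Gamma}{8\sqrt T}.$$

The claim follows from $1/\sqrt{2\pi}-1/8>1/4$. ∎

**Lemma A.3 (Displacement).** *Let Assumption 3.1 hold, and suppose $|\partial_if|\le G$ everywhere. Put $S=\operatorname{sign}(\sum_t\xi_{t,i})$. Every soft method satisfies*

$$|\mathbb E\hat\theta_i|\le G\,\eta(\sigma_i). \tag{7}$$

*If $G\le\sigma_i/(16\sqrt T)$, it also satisfies*

$$\mathbb E|\hat\theta_i|\ge-\mathbb E[S\hat\theta_i]\ge\frac{\sigma_i\,\eta(\sigma_i)}{4\sqrt T}. \tag{8}$$

*Proof.* Let $\xi=(\xi_{t,i})_{t\le T}$. In coordinate $i$, the argument of $\psi_l$ is $m=\sigma_i\langle w_l,\xi\rangle+e$. The term $e$ may depend on all of the noise, but $|e|\le G$ because $w_l\in\Delta_T$.

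By monotonicity, $\psi_l(m)$ lies between $\psi_l(\sigma_i\langle w_l,\xi\rangle-G)$ and $\psi_l(\sigma_i\langle w_l,\xi\rangle+G)$. Lemma A.1(a) gives $|\mathbb E\psi_l(m)|\le G\,\Gamma_{\psi_l}(\sigma_i\|w_l\|_2)$. Summing over $l$ proves (7).

By oddness and monotonicity,

$$S\psi_l(m)=\psi_l(Sm)\ge\psi_l(\sigma_iS\langle w_l,\xi\rangle-G).$$

Apply Lemma A.2 with $\gamma=G/\sigma_i$ and sum over $l$ to obtain (8). ∎

## B Proofs of the Main Theorems

The lower bounds use the convex function $\ell_h(x)=\sqrt{x^2+h^2}-h$ with $h>0$. It satisfies

$$\max\{0,|x|-h\}\le\ell_h(x)\le|x|,\qquad|\ell_h'|\le1,\qquad\ell_h''\le1/h.$$

### B.1 Proof of Theorem 3.3

**(a)** Write $\eta_i=\eta(\sigma_i)$. First take $f(\theta)=\sum_iG_i\ell_h(\theta_i)$ with $G_i=\sigma_i/(16\sqrt T)$. Apply (8) and let $h\to0$. This gives

$$\mathcal R(A)\ge\frac1{64T}\sum_i\sigma_i^2\eta_i.$$

Next fix $u\in\Theta$ and take $f(\theta)=\sum_iG_i\ell_h(\theta_i-u_i)$ with $G_i=\min\{\sigma_i,|u_i|/(2\eta_i)\}$. By (7), $\mathbb E|\hat\theta_i-u_i|\ge|u_i|/2$. Letting $h\to0$ gives

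$$\mathcal R(A)\ge\frac14\sum_i\min\{\sigma_i|u_i|,\ u_i^2/\eta_i\}.$$

Hence $Q_T(\eta)\le(64+4)\mathcal R(A)$.

**(b)** Let $u\in\Theta$ minimize $f$, so that $u_i$ minimizes $f_i$. Fix $i$, and put

$$\Gamma_i=\Gamma_\psi(\sigma_i),\qquad y_t=\theta_{t,i}-u_i,\qquad e_t=\mathbb Ef_i(\theta_{t,i})-f_i(u_i).$$

Let $H_i$ be the function $H$ of Lemma A.1 for $v=\sigma_i$. Convexity gives $y_tf_i'(\theta_{t,i})\ge f_i(\theta_{t,i})-f_i(u_i)\ge0$. Since $|f_i'|\le\sigma_i$ and $2\exp(-1/2)>1$, Lemma A.1 gives

$$\mathbb Ey_{t+1}^2\le\mathbb Ey_t^2-2\,\mathbb E\big[y_tH_i(f_i'(\theta_{t,i}))\big]+7\sigma_i^2\Gamma_i^2\le\mathbb Ey_t^2-\Gamma_ie_t+7\sigma_i^2\Gamma_i^2. \tag{9}$$

Summing over $t$ yields

$$\frac1T\sum_te_t\le\frac{u_i^2}{T\Gamma_i}+7\sigma_i^2\Gamma_i.$$

If $|u_i|\ge\sigma_iT\Gamma_i$, then (9) also gives $\mathbb Ey_t^2\le8u_i^2$ for all $t\le T$. In that case $e_t\le\sigma_i\mathbb E|y_t|\le3\sigma_i|u_i|$. So in either case,

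$$\frac1T\sum_te_t\le3\min\Big\{\sigma_i|u_i|,\frac{u_i^2}{T\Gamma_i}\Big\}+7\sigma_i^2\Gamma_i.$$

Sum over $i$ and apply Jensen's inequality to the averaged iterate.

**(c)** Now put $y_t=\theta_t-u$ and

$$e_t=\mathbb Ef(\theta_t)-f^*,\qquad P_t=\mathbb E\sum_i\frac{y_{t,i}^2}{\Gamma_i},\qquad W=\sum_i\sigma_i^2\Gamma_i.$$

For $|x|\le T^{-1/6}\sigma_i$, Lemma A.1(a) gives

$$\Big|\frac{H_i(x)}{\Gamma_i}-x\Big|\le\frac{|x|^3}{2\sigma_i^2}\le\frac{\sigma_i}{2\sqrt T}.$$

Expand the squares as in (9). By convexity and the inequality $\sigma_i|y|/\sqrt T\le y^2/(T\Gamma_i)+\sigma_i^2\Gamma_i/4$,

$$P_{t+1}\le P_t-2e_t+\frac1{\sqrt T}\,\mathbb E\sum_i\sigma_i|y_{t,i}|+7W\le\Big(1+\frac1T\Big)P_t-2e_t+8W.$$

Multiply by $(1+1/T)^{-t}$, which lies in $[4/11,1]$, and sum over $t\le T$. This gives $\frac8{11}\sum_te_t\le P_1+8TW$. Jensen's inequality completes the proof. ∎

### B.2 Proof of Theorem 3.4

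**(a)** For $x\ge0$ we have $\min\{1,x\}/\sqrt2\le\tanh x\le\min\{1,x\}$. By Lemma A.1(b), for every $u\in\Theta_k$,

$$\sum_i\sigma_i^2\Gamma_\psi(\sigma_i)\le\frac6{5\sqrt T}\sum_i\min\{\sigma_i,\sigma_i^2\}=\frac{3.6\,k}{\sqrt T},$$

$$\sum_i\frac{u_i^2}{T\Gamma_\psi(\sigma_i)}\le\frac3{\sqrt{2T}}\sum_iu_i^2\max\{1,\sigma_i\}\le\frac{3\cdot2k}{\sqrt{2T}}\le\frac{4.25\,k}{\sqrt T}.$$

Theorem 3.3(b) gives the bound $55k/\sqrt T$. Theorem 3.3(c) gives the bound $87k/\sqrt T$ quoted in Section 3.3.

**(b)** We prove a more general statement, which is also used for Theorem 4.2.

**Lemma B.1.** *Let $T\ge k$ and $M\ge1$. Suppose that a method has constants $a,b\ge0$ such that, whenever $|\partial_if|\le\gamma\sigma_i$ everywhere,*

$$|\mathbb E\hat\theta_i|\le M\gamma(a\sigma_i+b)\quad\text{if }\gamma\ge\frac1{\sqrt T}, \tag{10}$$

$$\mathbb E|\hat\theta_i|\ge\frac{a\sigma_i+b}{4\sqrt T}\quad\text{if }\gamma\le\frac1{16M\sqrt T}. \tag{11}$$

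*Then its expected error is at least $k^{3/2}/(256M^2\sqrt T)$ on a $4$-smooth function in $\mathcal P_k$ that depends only on $k$, $T$ and $M$.*

*Proof.* Put $\mu=\sqrt{k/T}\in[1/\sqrt T,1]$, $J=I_1\cup I_3$ and $h_i=\sqrt{\sigma_i}/(32M)$. Define

$$f(\theta)=\mu\sum_{i\in I_2}\ell_{1/4}(\theta_i-1)+\frac1{16M\sqrt T}\sum_{i\in J}\sigma_i\,\ell_{h_i}(\theta_i).$$

Its minimizer is the indicator vector of $I_2$, which lies in $\Theta_k$, and $f^*=0$. We have $|\partial_if|\le\mu\sigma_i$ for all $i$. The second derivatives are at most $4\mu$ on $I_2$ and at most $2\sqrt{\sigma_i/T}\le2\mu$ on $J$. Thus $f$ is $4$-smooth and belongs to $\mathcal P_k$.

*Case 1: $M\mu(a+b)\le1/2$.* By (10), $\mathbb E\hat\theta_i\le1/2$ on $I_2$. Hence

$$\mathbb Ef(\hat\theta)\ge\mu k\Big(\frac12-\frac14\Big)=\frac{k^{3/2}}{4\sqrt T}.$$

*Case 2: $M\mu(a+b)>1/2$.* Both $\sum_J\sigma_i^2$ and $\sum_J\sigma_i$ are at least $k^2$. By (11),

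$$\sum_{i\in J}\sigma_i\,\mathbb E|\hat\theta_i|\ge\frac{k^2(a+b)}{4\sqrt T}>\frac{k^{3/2}}{8M}.$$

Since $\sum_J\sigma_i^{3/2}=2k^{3/2}$, we have $\sum_J\sigma_ih_i=k^{3/2}/(16M)$. Therefore

$$\mathbb Ef(\hat\theta)\ge\frac1{16M\sqrt T}\cdot\frac{k^{3/2}}{16M}.\qquad∎$$

By (5) and Lemma A.3, every hard method satisfies (10) and (11) with $M=1$. This proves (b).

A method with fewer than $k$ gradients can be regarded as a method with $k$ gradients, so its risk is at least $k/256$. Reaching risk $\varepsilon<k/256$ therefore requires $T\ge k^3/(256\varepsilon)^2$. By (a), `SoftSignum` needs at most $\lceil(55k/\varepsilon)^2\rceil$ gradients. ∎

### B.3 Proof of Theorem 3.5

If the sum (2) is empty, then $A$ is already hard. Otherwise its effective learning rate $\eta$ is positive. Put

$$s_0=\frac{\|\sigma\|_2^2}{\|\sigma\|_1},\qquad x_i=\frac{\sigma_i}{s_0},\qquad W=\sum_ix_i=\sum_ix_i^2,\qquad U=\sum_i\min\{x_i,x_i^2\}.$$

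Split each sum for $W$ according to whether $x_i\le1$. The sum of squares gives $W\le U+U^2$. The linear sum and the Cauchy–Schwarz inequality give $W\le U+\sqrt{dU}$. Thus

$$\frac WU\le1+\min\{U,\sqrt{d/U}\}\le1+d^{1/3}. \tag{12}$$

By Lemma A.1(c), $\eta(s)$ is nonincreasing and $s\eta(s)$ is nondecreasing. Hence

$$\eta(s_0)\min\{1,s_0/s\}\le\eta(s)\le\eta(s_0)(1+s_0/s)=:\tilde\eta(s).$$

The left inequality and (12) give

$$\sum_i\sigma_i^2\tilde\eta(\sigma_i)=2Ws_0^2\eta(s_0)\le2(1+d^{1/3})\,Us_0^2\eta(s_0)\le2(1+d^{1/3})\sum_i\sigma_i^2\eta(\sigma_i).$$

Let $T'=\lceil2(1+d^{1/3})T\rceil$. The last display compares the first terms of $Q_{T'}(\tilde\eta)$ and $Q_T(\eta)$, and $\tilde\eta\ge\eta$ compares the second terms. So $Q_{T'}(\tilde\eta)\le Q_T(\eta)$ for every $\Theta$.

The hard map

$$\psi(x)=\frac{\eta(s_0)}{T'}\Big(x+\sqrt{\pi/2}\;s_0\operatorname{sign}x\Big)$$

satisfies $T'\Gamma_\psi=\tilde\eta$. With $A'=A_{\psi,T'}$, Theorem 3.3 gives

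$$\mathcal R(A')\le7Q_{T'}(\tilde\eta)\le7Q_T(\eta)\le476\,\mathcal R(A).\qquad∎$$

## C Proofs for the Method Analysis

### C.1 Proof of Theorem 4.1

Let $R\in\Theta$ maximize $\langle\sigma,\cdot\rangle$. By sign invariance, $R\ge0$.

**(a)** For $z\in\{\pm1\}^d$, let $f_z(\theta)=\sum_iG_i\ell_h(\theta_i-z_iR_i)$ with $G_i=\sigma_i/(2\sqrt T)$. Flipping $z_i$ changes only the $i$-th partial derivative, and by at most $2G_i$. By the chain rule, the Kullback–Leibler divergence between the two laws of the observations is at most $T(2G_i)^2/(2\sigma_i^2)=1/2$.

Pinsker's inequality bounds their total variation distance by $1/2$. For uniform $z$, this gives $\mathbb P(z_i\hat\theta_i\le0)\ge1/4$. Letting $h\to0$, the risk is at least $\sum_iG_iR_i/4=\Lambda/(8\sqrt T)$.

**(b)** The vector $(R_i^2)_i$ maximizes the concave function $p\mapsto\sum_i\sigma_i\sqrt{p_i}$ on the convex set $\{(u_i^2)_i:u\in\Theta\}$. This set contains a strictly positive point, and the square root has infinite slope at $0$. Hence every $R_i$ is positive. The first-order condition reads

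$$\sum_i\frac{\sigma_i}{R_i}u_i^2\le\langle\sigma,R\rangle\le\Lambda\qquad\text{for all }u\in\Theta. \tag{13}$$

Suppose that a soft map satisfies

$$\tfrac34R_i\le\sqrt T\,\psi(\sigma_i)\le2R_i\qquad\text{for all }i. \tag{14}$$

By Lemma A.1(b), $T\Gamma_\psi(\sigma_i)$ lies between $\frac12\sqrt TR_i/\sigma_i$ and $\frac{12}5\sqrt TR_i/\sigma_i$. Then (13) gives $Q_T(T\Gamma_\psi)\le4.4\Lambda/\sqrt T$, and Theorem 3.3(b) gives the claim.

To construct such a map, apply the first inequality of (13) to $R$ with coordinates $i$ and $j$ exchanged. This yields

$$\Big(\frac{\sigma_j}{R_j}-\frac{\sigma_i}{R_i}\Big)(R_j^2-R_i^2)\ge0.$$

So either $R_j\le R_i$ or $R_j\le R_i\sigma_j/\sigma_i$. In both cases, $R_j\le R_i(1+\sigma_j/\sigma_i)$. For $x\ge0$, define

$$\sqrt T\,\psi(x)=\min\Big\{\max_iR_i,\quad x\max_i\frac{R_i}{\sigma_i},\quad\min_iR_i\Big(1+\frac x{\sigma_i}\Big)\Big\},$$

and extend $\psi$ to an odd function. It is a bounded Lipschitz soft map, and $R_j\le\sqrt T\psi(\sigma_j)\le2R_j$ for all $j$.

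**(c)** The equation for $\tau$ has a solution by continuity. Now take $R_i=\min\{1,\tau\sigma_i\}$. Then $R\in\Theta_k$ and $\sigma_i/R_i=1/\tau+(\sigma_i-1/\tau)_+$. For $u\in\Theta_k$,

$$\sum_i\frac{\sigma_i}{R_i}u_i^2\le\frac k\tau+\sum_i\Big(\sigma_i-\frac1\tau\Big)_+,$$

with equality at $u=R$. This proves (13). Condition (14) follows from $\frac34\min\{1,x\}\le\tanh x\le\min\{1,x\}$. ∎

### C.2 Proof of Theorem 4.2(a)

We verify the conditions of Lemma B.1. Fix a coordinate $i$ with $|\partial_if|\le\gamma\sigma_i$, and put $\lambda=1/(1-\beta)$. The output has the form

$$\hat\theta_i=-\sum_{t=1}^Tc_t\tanh(\tau_tm_{t,i})=-(X+Y),$$

with deterministic $c_1\ge\dots\ge c_T\ge0$. Here $X$ collects the terms with $t\le n$, and $Y$ collects the rest. Put $c=\sum_{t\le n}c_t$ and $S=\operatorname{sign}(\sum_{t\le n}\xi_{t,i})$.

**Sign phase.** The first $n$ terms form a hard method with $n$ gradients. Its normalized momentum weights satisfy $1-\beta\le\|w\|_2\le1$, so its effective learning rate obeys $\sqrt{2/\pi}\,c\le\sigma_i\eta(\sigma_i)\le\lambda c$. Lemma A.3 with horizon $n$ gives

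$$|\mathbb EX|\le\lambda\gamma c,\qquad\text{and}\qquad\mathbb E[SX]\ge\frac c{6\sqrt T}\quad\text{if }\gamma\le\frac1{16\sqrt T}.$$

**Transition phase.** Let $\mathcal G$ be the $\sigma$-field generated by all noise up to time $n+1$. The variable $S$ and all temperatures are $\mathcal G$-measurable. For $t=n+1+j$ with $j\ge1$,

$$m_{t,i}/\sigma_i=\nu_jZ+\beta^j\zeta+e.$$

Here $Z$ is standard normal and independent of $\mathcal G$, and $\nu_j\ge1-\beta$ is deterministic. The variable $\zeta$ is $\mathcal G$-measurable with $\mathbb E|\zeta|\le1$, and $|e|\le\gamma$.

A soft map bounded by $1$ has gain at most $1/v$ at noise level $v$. Monotonicity and Lemma A.1(a) therefore give

$$\mathbb E\,\big|\mathbb E[\tanh(\tau_tm_{t,i})\mid\mathcal G]\big|\le\lambda(\gamma+\beta^j).$$

This also holds for $j=0$, since $\lambda\ge1$. There are at most $T/2$ such terms, and each has $c_t\le c/n\le2c/T$. Using $T\ge10^4\lambda^4$, we get

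$$\max\{|\mathbb EY|,|\mathbb E[SY]|\}\le c\Big(\lambda\gamma+\frac{2\lambda^2}T\Big)\le c\Big(\lambda\gamma+\frac1{50\sqrt T}\Big).$$

**Combining the phases.** If $\gamma\ge1/\sqrt T$, then $|\mathbb E\hat\theta_i|\le3\lambda\gamma c$. If $\gamma\le1/(96\lambda\sqrt T)$, then

$$\mathbb E|\hat\theta_i|\ge\mathbb E[S(X+Y)]\ge\Big(\frac16-\frac1{96}-\frac1{50}\Big)\frac c{\sqrt T}\ge\frac c{8\sqrt T}.$$

Thus (10) and (11) hold with $a=0$, $b=c/2$ and $M=6\lambda$. ∎

### C.3 Proof of Theorem 4.2(b)

Fix a coordinate $i$ with $|\partial_if|\le\gamma\sigma_i$. Let $\xi=(\xi_{t,i})_t$ and $S=\operatorname{sign}(\sum_t\xi_t)$. For one Adam term, put

$$\rho(x)=\Big(\sum_tp_tx_t^2\Big)^{1/2},\qquad U(x)=\frac{\langle w,x\rangle}{\rho(x)}.$$

The Cauchy–Schwarz inequality gives $|U|\le B$ and $B\ge1$. By scale invariance, the term equals $cU(\xi+e)$ with $\|e\|_\infty\le\gamma$.

**Effect of the gradient.** Since $\rho$ is a seminorm,

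$$|U(\xi+e)-U(\xi)|=\frac{\big|\langle w,e\rangle+U(\xi+e)\big(\rho(\xi)-\rho(\xi+e)\big)\big|}{\rho(\xi)}\le\frac{2B\gamma}{\rho(\xi)}.$$

Because $\max_tp_t\le2/3$, the indices split into two groups, each of $p$-mass at least $1/3$. Hence $3\rho(\xi)^2$ is at least a convex combination of sums $\xi_j^2+\xi_{j'}^2$ with $j\ne j'$. Jensen's inequality gives

$$\mathbb E\,\rho(\xi)^{-1}\le\sqrt3\;\mathbb E(\xi_1^2+\xi_2^2)^{-1/2}=\sqrt{3\pi/2}.$$

Therefore

$$\mathbb E|U(\xi+e)-U(\xi)|\le5B\gamma. \tag{15}$$

**Correlation under pure noise.** Let $K_t=\mathbb E\big[S\xi_t\,\big|\,|\xi_1|,\dots,|\xi_T|\big]$. Then $K_t\ge0$, because $S$ is nondecreasing in $\xi_t$. Also $\mathbb EK_t=\kappa:=\sqrt{2/(\pi T)}$. Gaussian integration by parts in $\xi_t$ gives

$$\mathbb E[S\xi_t\xi_j^2]=\kappa(1-1/T)+2\kappa\,\mathbf 1\{j=t\}\le3\kappa.$$

Hence $\mathbb E[K_t\rho(\xi)^2]\le3\kappa$. Jensen's inequality under the measure $K_t\,d\mathbb P/\kappa$ gives $\mathbb E[K_t/\rho(\xi)]\ge\kappa/\sqrt3$. Averaging with the weights $w_t$ yields

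$$\mathbb E[SU(\xi)]\ge0.46/\sqrt T. \tag{16}$$

**Combining the terms.** Since $\mathbb EU(\xi)=0$, inequality (15) gives $|\mathbb EU(\xi+e)|\le5B\gamma$. For $\gamma\le1/(80B\sqrt T)$, inequalities (15) and (16) give $\mathbb E[SU(\xi+e)]\ge1/(4\sqrt T)$.

The variable $S$ is the same as in (8), so these bounds add to those for the hard terms. Conditions (10) and (11) hold with $M=5B$, where each Adam term adds its coefficient $c$ to $b$. ∎

### C.4 Proof of Theorem 4.3

We use the following uniform law of large numbers (Vershynin, 2018, Theorem 8.3.23). For $n$ i.i.d. samples and a class of sets of VC dimension $v\ge1$, the expected supremum of the absolute difference between empirical and true probabilities is at most $C_0\sqrt{v/n}$. Here $C_0$ is an absolute constant.

**Construction.** Let $n=C_1T^2$, where $C_1\ge128$ is a large absolute integer. Take a noiseless coordinate $0$ and two blocks $J_1,J_2$ of size $n$, with noise levels $T$ and $1/T$ respectively. With $h=1/(128\sqrt T)$, define

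$$f(\theta)=\ell_{1/8}(\theta_0-1)+\frac8{n\sqrt T}\sum_{i\in J_1}\ell_h(\theta_i)+\frac{8\sqrt T}n\sum_{i\in J_2}\ell_h(\theta_i).$$

Then $f^*=0$, $f(0)\le1$, and $f$ is $8$-smooth. On both blocks, $|\partial_if|\le\gamma\sigma_i$ with $\gamma=1/(16\sqrt T)$.

**(a)** We have $\partial_0f(0)=-8/\sqrt{65}$. Take $\delta=1/\tanh(8/\sqrt{65})<4/3$, so that the step sets $\theta_0=1$. It gives $|\theta_i|\le\delta$ on $J_1$ and $\mathbb E|\theta_i|\le\delta/T$ on $J_2$. Hence $\mathbb Ef\le16\delta/\sqrt T\le22/\sqrt T$.

**(b)** For $i\in J_1\cup J_2$, put $S_i=\operatorname{sign}(\sum_t\xi_{t,i})$ and $Y_i=(S_i\xi_{t,i}-\gamma)_{t\le T}$. These vectors are i.i.d. and do not depend on the queries. By Lemma A.2, every $w\in\Delta_T$ satisfies

$$\mathbb E\langle w,Y_i\rangle\ge\frac1{4\sqrt T},\qquad\mathbb E\operatorname{sign}\langle w,Y_i\rangle\ge\frac1{6\sqrt T}.$$

We claim that, with probability at least $0.9$, both blocks $J$ and all $w\in\Delta_T$ satisfy

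$$\frac1n\sum_{i\in J}\langle w,Y_i\rangle\ge\frac1{8\sqrt T},\qquad\frac1n\sum_{i\in J}\operatorname{sign}\langle w,Y_i\rangle\ge\frac1{8\sqrt T}. \tag{17}$$

The first inequality is linear in $w$, so it suffices to check the $T$ vertices of $\Delta_T$. Each entry of $Y_i$ has variance at most $1$. Chebyshev's inequality and a union bound give a failure probability of at most $64T^2/n$ per block.

For the second inequality, $\operatorname{sign}\langle w,\cdot\rangle$ is a difference of indicators of two open half-spaces through the origin. These sets have VC dimension $T$. The uniform law and Markov's inequality, applied with deviation $1/(24\sqrt T)$, give a failure probability of at most $48C_0T/\sqrt n$ per block. A large enough $C_1$ proves the claim.

Assume (17), and take any $\theta$ as in the statement. Write $m_l=\sum_tw_{l,t}g_t$ with $w_l\in\Delta_T$, and put $a=\sum_la_l$ and $b=\sum_lb_l$. On both blocks, $S_im_{l,i}\ge\sigma_i\langle w_l,Y_i\rangle$. A block $J$ with noise level $s$ therefore satisfies

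$$\frac1n\sum_{i\in J}|\theta_i|\ge-\frac1n\sum_{i\in J}S_i\theta_i\ge\frac{as+b}{8\sqrt T}.$$

The noiseless coordinate has $|m_{l,0}|\le1$, so $\theta_0\le a+b$. Adding the three parts of $f$ gives

$$f(\theta)\ge\Big(1-a-b-\frac18\Big)+\Big(a-\frac1{16}\Big)+\Big(b-\frac1{16}\Big)=\frac34.\qquad∎$$
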